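# Filtering Out Input Nonlinearities in Constant-Storage Differential LPV Synthesis: Lossless for Hammerstein Plants with Two Inputs, Unbounded Loss with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Linear Parameter-Varying* (LPV) synthesis on the differential form is a convex route to nonlinear tracking control. The method of Koelewijn, Tóth, Nijmeijer and Weiland needs a constant quadratic storage function and constant input matrices, and it brings other plants to this form by fast filters. We study the effect of such conversions on the certified $\mathcal L_2$-gain of Hammerstein plants, which have linear dynamics and sensors and a static input nonlinearity, here smooth with bounded Jacobian. The benchmark is the best strictly proper, constant-storage design for the unconverted plant. With at most two inputs, a first-order filter of any bandwidth, followed by a suitable change of input coordinates, attains every level above the benchmark on every compact region. With three inputs, the worst-case loss is unbounded for all conversions. For each $N$, we construct a four-state plant with benchmark at most 13 for which no conversion, of any order and in any state coordinates, certifies a gain below $N$. This holds as soon as the design region contains the invariant ellipsoid for unit-amplitude disturbances, and the order $N$ is attained. If the input nonlinearity may depend on the state, one input suffices for unbounded loss.

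## I. Introduction

Linear Parameter-Varying (LPV) methods make it possible to design controllers for nonlinear systems by convex optimization. For tracking, they are applied to the differential form of the plant, that is, to its linearization along arbitrary trajectories [1], [2]. The resulting differential controller need not be the linearization of any nonlinear controller. It can nevertheless be implemented, by integrating it along a path from the target trajectory to the current state [3], [4].

Koelewijn, Tóth, Nijmeijer and Weiland [1] developed this idea into an output feedback method with two structural requirements. The storage function must be a constant quadratic form [1, Assumption 1]. The plant must also have a *coarse* structure, in which the control input enters through constant matrices and the measurement is linear. The second requirement is presented as harmless. A general plant is converted by adding low-pass filters, and performance is stated to be unaffected when the filters are fast enough [1, Appendix E]. This device is classical in LPV control [5] and is also used in [6].

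For LPV plants, the device is known to have a price. With a constant Lyapunov matrix, a scheduled design behind *Linear Time-Invariant* (LTI) filters reduces to a design in which the corresponding gains are not scheduled [7], [8]. A nonlinear plant offers much more freedom. The filters may be nonlinear and of any order, they may use the plant state, and the state coordinates may be changed. We ask whether this freedom can make the conversion lossless.

For Hammerstein plants, we show that the answer changes between two and three inputs. Our contributions are (i) a lossless conversion for at most two inputs and any smooth input nonlinearity with bounded Jacobian, (ii) a lower bound on the level certified after an arbitrary conversion, in terms of the equilibria of the original plant, and (iii) three-input plants on which the best conversion loses an arbitrarily large factor, together with an upper bound of the same order.

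The closest earlier results are [7], [8]. They concern LTI filters, whereas our lower bound covers every way of rewriting the plant in coarse form. The distinction matters: by (i), the loss caused by LTI filters can be removed for Hammerstein plants with two inputs. Result (i) does not follow from actuator inversion or from exact control allocation [9], because the actuator may trace a curved surface in a space of any dimension. Two familiar ideas enter the lower bound. A constant metric and a constant input matrix lead to integrable feedback, see, e.g., [10]. Also, a local resolution of redundancy may fail to close up around a loop, as is known in robotics [11], [12].

Section II defines the designs that we consider, and Section III poses the conversion problem. Section IV contains the results. The examples in Section V show that neither the change of input coordinates nor the Hammerstein structure can simply be dropped. Section VI concludes, and the appendices contain the proofs.

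*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\mathrm{col}$ stacks vectors or matrices. The Jacobian of $g$ is $g'$, and $\dagger$ denotes the pseudoinverse. Smooth means $\mathcal C^\infty$.

## II. Preliminaries

### A. Plants and differential designs

We consider generalized plants

$$
P:\quad \dot x=f(x,u)+B_{\rm w}w,\qquad z=h(x,u)+D_{\rm zw}w,\qquad y=C_{\rm y}x+D_{\rm yw}w, \tag{1}
$$

with control input $u\in\mathbb R^m$, disturbance $w$, performance output $z$ and measurement $y$. The maps $f$ and $h$ are continuously differentiable and vanish at the origin. The plant is *coarse* if

$$
f(x,u)=f_0(x)+B_{\rm u}u,\qquad h(x,u)=h_0(x)+D_{\rm zu}u. \tag{2}
$$

It is a *Hammerstein plant* if

$$
f(x,u)=Ax+Bg(u),\qquad h(x,u)=Cx+Dg(u), \tag{3}
$$

where $g:\mathbb R^m\to\mathbb R^k$, $g(0)=0$, and $k$ is arbitrary.

The *differential form* of $P$ is its linearization at an operating point $(x,u)$, with variables $\delta x,\delta u,\delta w,\delta z,\delta y$. A *differential controller* is a system

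$$
\delta\dot x_{\rm k}=A_{\rm k}\delta x_{\rm k}+B_{\rm k}\delta y,\qquad \delta u=C_{\rm k}\delta x_{\rm k}+D_{\rm k}\delta y \tag{4}
$$

of any order $n_{\rm k}$, whose matrices are continuous functions of the operating point. For a coarse plant, the operating point is just $x$. We write $\xi=\mathrm{col}(\delta x,\delta x_{\rm k})$.

**Definition 1 (Design).** A design of level $\gamma>0$ on a region of operating points consists of a controller (4), a constant matrix $M\succ0$ and a number $\alpha>0$ such that the differential closed loop satisfies

$$
2\xi^\top M\dot\xi+\alpha\,\xi^\top M\xi+|\delta z|^2\le\gamma^2|\delta w|^2 \tag{5}
$$

for all $\xi$ and $\delta w$, at every point of the region.

Solving strict synthesis inequalities with a constant Lyapunov matrix on a compact scheduling set gives such a design, whichever LPV embedding is used. Lower bounds for designs therefore hold for all embeddings.

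### B. Realization and the design region

Let $(x^*,u^*,w^*,z^*,y^*)$ be a target trajectory of $P$. Following [1], [3], a design is implemented as

$$
\begin{aligned}
\partial_\lambda\bar u&=C_{\rm k}\Delta x_{\rm k}+D_{\rm k}(y-y^*),\qquad \bar u(0)=u^*,\qquad u=\bar u(1),\\
\Delta\dot x_{\rm k}&=\int_0^1\big(A_{\rm k}\Delta x_{\rm k}+B_{\rm k}(y-y^*)\big)\,d\lambda ,
\end{aligned}
$$

with the matrices evaluated at $(x^*+\lambda(x-x^*),\bar u(\lambda))$. For coarse plants, this is the controller of [1, Theorem 7].

Suppose that these equations are well posed and that the path lies in the design region. Set $\xi=\mathrm{col}(x-x^*,\Delta x_{\rm k})$, $\delta w=w-w^*$ and $V=\xi^\top M\xi$. Integrating (5) over $\lambda$ and applying Jensen's inequality gives

$$
\dot V+\alpha V+|z-z^*|^2\le\gamma^2|w-w^*|^2. \tag{6}
$$

Thus the level $\gamma$ bounds the $\mathcal L_2$-gain relative to the target.

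This guarantee requires the state to stay in the design region. For the zero target and $|w(t)|\le R$, the invariant set supplied by (6) is $\{V\le\gamma^2R^2/\alpha\}$.

**Definition 2 (Covered amplitude).** A design for a coarse plant covers amplitude $R>0$ if its region contains the projection of $\{\xi:\xi^\top M\xi\le\gamma^2R^2/\alpha\}$ onto the plant state.

A design on the whole state space covers every amplitude.

## III. Problem Statement

**Definition 3 (Conversion).** A conversion of $P$ is a coarse plant $\hat P$, with state $\hat x$ and input $\hat u$ of any dimensions, together with maps $X$ and $U$ with the following property. For every solution $(\hat x,\hat u,w,z)$ of $\hat P$, the signals $(X(\hat x),U(\hat x,\hat u),w,z)$ solve the first two equations of (1).

This includes the filters of [1], nonlinear dynamic extensions, preliminary state feedback and nonlinear changes of state coordinates, whenever the result is coarse. The measurement of $\hat P$ is unrestricted, which strengthens our lower bounds. The conversions that we construct measure only $y$ and their own filter state.

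We compare two quantities:

- $\gamma_{\rm dir}(P)$ is the infimum of the levels of designs for $P$ itself that hold at all operating points, have bounded controller matrices, and have $D_{\rm k}=0$.
- $\gamma_{\rm conv}(P,R)$ is the infimum, over all conversions of $P$, of the levels of designs that cover amplitude $R$. Here $D_{\rm k}$ is free.

A filter removes controller feedthrough even when the plant is LTI. Requiring $D_{\rm k}=0$ in the benchmark keeps this effect out of the comparison.

**Problem Statement 1.** Determine when $\gamma_{\rm conv}(P,R)\le\gamma_{\rm dir}(P)$ is guaranteed, and whether the loss is otherwise bounded by a constant factor.

## IV. The Cost of Conversion

### A. Main concept

The results rest on three observations.

1. *Conversion imposes integrability.* A design for a coarse plant always yields a single-valued Lipschitz assignment of equilibria to constant disturbances.
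2. *Direct designs need not be integrable.* A design for (1) only prescribes input increments, and these need not sum to zero around a loop.
3. *Few inputs leave no room for an obstruction.* A design for a Hammerstein plant defines a field of quadratic forms on $\mathbb R^m$ with a constant number $p$ of positive eigenvalues. It suffices to find suitable $p$-dimensional leaves on which these forms are positive. We can do so for $p\in\{0,1,m\}$. The first remaining case is $p=2$, $m=3$.

### B. Lossless conversion with at most two inputs

A backstepping argument shows that a filter costs nothing if $C_{\rm k}$ is constant.

**Lemma 1 (Insertion of a filter).** Let $P$ be a Hammerstein plant. Suppose that a controller (4) with $D_{\rm k}=0$, constant $C_{\rm k}$, and $A_{\rm k},B_{\rm k}$ depending only on $u$ satisfies

$$
2\xi^\top M\dot\xi+|\delta z|^2-\gamma^2|\delta w|^2\le-\varepsilon\big(|\xi|^2+|\delta w|^2\big) \tag{7}
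$$

for all $u,\xi,\delta w$, where $M\succ0$ and $\varepsilon>0$. Let $\omega,R>0$, and convert $P$ by $\dot u=\omega(\hat u-u)$ and $\hat y=\mathrm{col}(y,u)$. Then the converted plant has, on every sufficiently large closed ball about the origin, a design of level $\gamma$ that covers amplitude $R$.

*Proof:* See Appendix A. ∎

In general, $C_{\rm k}$ depends on $u$ in an arbitrary way. With at most two inputs, the controller can be redesigned so that a change of input coordinates absorbs all of this dependence.

**Theorem 1 (Lossless conversion).** Let $P$ be a Hammerstein plant with $m\le2$, where $g$ is smooth with bounded Jacobian, and let $\gamma>\gamma_{\rm dir}(P)$. There is a diffeomorphism $\kappa$ of $\mathbb R^m$, with $\kappa(0)=0$, such that the following holds for all $\omega,R>0$. The conversion

$$
\dot x_{\rm F}=\omega(\hat u-x_{\rm F}),\qquad u=\kappa(x_{\rm F}),\qquad \hat y=\mathrm{col}(y,x_{\rm F}) \tag{8}
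$$

has, on every sufficiently large closed ball about the origin, a design of level $\gamma$ that covers amplitude $R$. In particular,

$$
\gamma_{\rm conv}(P,R)\le\gamma_{\rm dir}(P)\qquad\text{for all }R>0.
$$

The controller can be chosen affine in the scheduling variable $\psi=\mathrm{col}\big((g\circ\kappa)',\kappa'\big)(x_{\rm F})$, with (5) valid on the convex hull of the values that $\psi$ takes on the ball.

*Proof:* See Appendix B. ∎

By the last statement, the design fits the affine LPV synthesis of [1]. Since $\kappa$ is a diffeomorphism, every target trajectory with an absolutely continuous input lifts to (8). The map $\kappa$ is constructed from a direct design and depends on the whole generalized plant, including its weights. It generally leaves $g\circ\kappa$ nonlinear.

### C. A lower bound for all conversions

Let $\mathcal S(P)$ be the set of pairs $(w,z)$ that occur at equilibria of $P$ under constant inputs. A conversion maps constant solutions to constant solutions, so $\mathcal S(\hat P)\subseteq\mathcal S(P)$.

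**Theorem 2 (Lipschitz selection of equilibria).** Let $P$ be any plant (1). Suppose that a conversion of $P$ has a design of level $\gamma$ that covers amplitude $R$. Then there is a map $\sigma$ on $\{|w|\le R\}$ such that

$$
(w,\sigma(w))\in\mathcal S(P),\qquad |\sigma(w)-\sigma(\tilde w)|\le\gamma|w-\tilde w| .
$$

*Proof:* See Appendix C. ∎

### D. Unbounded loss with three inputs

Fix a smooth function $\rho:[0,\infty)\to[0,1]$, supported in $[\frac12,\frac32]$, with $\rho(1)=1$ and $|\rho'|\le3$. For $v=r\,\mathrm{col}(\cos\theta,\sin\theta)\in\mathbb R^2$, $\tau\in\mathbb R$ and an integer $N\ge1$, define

$$
\chi_N(v,\tau)=\rho(r)\,\mathrm{col}\big(\cos N(\theta-\tau),\ \sin N(\theta-\tau)\big). \tag{9}
$$

This map is smooth and has a bounded Jacobian. With $x_1,x_2,d,n\in\mathbb R^2$, $u=\mathrm{col}(v,\tau)$ and $w=\mathrm{col}(d,n)$, consider the Hammerstein plant

$$
P_N:\quad \dot x_1=v+d,\quad \dot x_2=-x_2+\chi_N(v,\tau),\quad z=\mathrm{col}(x,u),\quad y=x_1+n. \tag{10}
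$$

The input $v$ counteracts the load $d$, but it also excites the mode $x_2$. A differential controller can keep the phase of this excitation fixed by choosing $\delta\tau=\delta\theta$. No single-valued choice of $\tau$ can do so while $v$ goes around the origin.

**Theorem 3 (Unbounded loss).** For every integer $N\ge1$ and every $R\ge1$,

$$
\gamma_{\rm dir}(P_N)\le13,\qquad N\le\gamma_{\rm conv}(P_N,R)\le13N .
$$

The level $13N$ is achieved with the first-order LTI filter of Lemma 1, at any bandwidth.

*Proof:* See Appendix D. ∎

On this family, no conversion improves on the simplest one by more than a factor 13. The direct design in the proof has bounded, Lipschitz matrices. Its realization is therefore well posed and satisfies (6) with $\gamma=13$ for all targets and disturbances. The loss comes from the method, since the tracking problem itself has a solution with gain independent of $N$.

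**Corollary 1 (A single plant).** For any sequence of positive integers $N_0,N_1,\dots$, there is a smooth Hammerstein plant $P$ with four states and three inputs, possibly with unbounded $g'$, such that

$$
\gamma_{\rm dir}(P)\le13,\qquad \gamma_{\rm conv}(P,4j+1)\ge N_j\quad\text{for all }j\ge0 .
$$

If the sequence is unbounded, no conversion of $P$ has a global design of any level.

*Proof:* See Appendix D. ∎

## V. Examples

### A. An LTI filter with one input

The mechanism of [7], [8] shows that $\kappa$ cannot be omitted from Theorem 1. Consider the scalar plant

$$
\dot x=g(u)+d,\qquad z=\mathrm{col}(x,g(u)),\qquad y=x+n,
$$

where $g$ is smooth, $g(0)=0$ and $1\le g'\le N$. The controller $\delta\dot x_{\rm k}=-2\delta x_{\rm k}+\delta y$, $\delta u=-\delta x_{\rm k}/g'(u)$ gives a stable LTI differential closed loop that does not depend on $g$. Hence $\gamma_{\rm dir}$ is bounded independently of $N$.

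Now add the filters of [1], so that $u$ becomes a state. Take any design whose region contains a point with $g'(u)=1$ and a point with $g'(u)=N$. Choose $\xi$ with $\delta x=1$ and $M\xi=\mathrm{col}(\mu,0,\dots,0)$, where $\mu=1/(M^{-1})_{11}$. Let $-c$ be the entry of $\xi$ that corresponds to $\delta u$. With $\delta d=\mu/\gamma^2$ and $\delta n=0$, inequality (5) implies

$$
\mu^2/\gamma^2+1+b^2c^2\le2\mu bc\qquad\text{for }b\in\{1,N\}.
$$

Thus $c>0$. The case $b=N$ gives $\mu\ge Nc/2$, and the case $b=1$ gives $\gamma^2\ge\mu/(2c)$. Therefore $\gamma\ge\sqrt N/2$ at every filter bandwidth. Theorem 1 removes this loss.

### B. A state-dependent input nonlinearity

Theorem 1 does not extend to all plants (1), even for $m=1$. Consider

$$
\dot x_1=-x_1+w,\qquad \dot x_2=-x_2+\chi_N(x_1,u),\qquad z=\mathrm{col}(x,u),\qquad y=x_1 .
$$

Every equilibrium has $x_2=\chi_N(w,u)$. Theorem 2 and the winding argument in Appendix D give $\gamma_{\rm conv}(P,1)\ge N$.

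For a direct design, take $\ell$ from (22) and set

$$
\delta\dot x_{\rm k}=-N\delta x_{\rm k}+(N-1)\delta y,\qquad \delta u=\ell(x_1)\delta x_{\rm k}.
$$

Then $e=\delta x_1-\delta x_{\rm k}$ obeys $\dot e=-Ne+\delta w$. By (21) and (22),

$$
|\delta\chi_N|^2\le9|\delta x_1|^2+4N^2|e|^2,\qquad |\delta u|^2\le8|\delta x_1|^2+8|e|^2 .
$$

It follows that $V=28|\delta x_1|^2+2|\delta x_2|^2+17N|e|^2$ satisfies

$$
\dot V+|\delta z|^2\le-|\delta x_1|^2-|\delta x_2|^2-N^2|e|^2+45|\delta w|^2 .
$$

Hence $\gamma_{\rm dir}(P)\le7$ for every $N$.

## VI. Conclusion

Constant storage and conversion to coarse form cannot in general be combined without loss. For Hammerstein plants with a smooth nonlinearity of bounded Jacobian, the threshold lies between two and three inputs. With at most two, a static change of input coordinates makes the usual filter lossless at every bandwidth. With three, the best possible conversion can lose an arbitrarily large factor. A version of the method of [1] that is lossless on its whole plant class must therefore give up the constant storage function or the coarse structure.

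Our lower bounds concern the level certified by a design that covers the stated amplitude. They do not bound the true gain of every filtered controller. We also leave open whether Theorem 1 extends to plants with a separate nonlinear drift, $f(x,u)=f_0(x)+Bg(u)$.

## Appendix A: Proof of Lemma 1

Keep the state equation of the given controller, and define

$$
e=\delta u-C_{\rm k}\delta x_{\rm k},\qquad \delta\hat u=\delta u+\omega^{-1}\big(C_{\rm k}\delta\dot x_{\rm k}-e\big). \tag{11}
$$

Since $\delta\dot x_{\rm k}=A_{\rm k}\delta x_{\rm k}+B_{\rm k}\delta y$, this is a differential controller with input $\delta\hat y$. It gives $\dot e=-e$.

Set $\alpha=\min\{1,\varepsilon/(2\|M\|)\}$ and $V_\beta=\xi^\top M\xi+\beta|e|^2$ for $\beta\ge1$. Each $V_\beta$ is a constant positive definite form in $(\delta x,\delta u,\delta x_{\rm k})$. Fix any closed ball that contains the projection of $\{V_1\le\gamma^2R^2/\alpha\}$. It contains the corresponding projection for every $\beta\ge1$.

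Compared with the closed loop in (7), $\delta\dot x$ has the additional term $Bg'(u)e$, and $\delta z$ has the additional term $Dg'(u)e$. The Jacobian $g'$ is bounded on the ball. By Young's inequality, these terms increase the left side of (7) by at most $\frac\varepsilon2(|\xi|^2+|\delta w|^2)+c|e|^2$, with $c$ independent of $\beta$. For $\beta\ge\max\{1,c\}$,

$$
\dot V_\beta+|\delta z|^2-\gamma^2|\delta w|^2\le-\tfrac\varepsilon2|\xi|^2-\beta|e|^2\le-\alpha V_\beta .
$$

This is (5) for the converted plant. ∎

## Appendix B: Proof of Theorem 1

Append $u$ to $g(u)$, and append zero columns to $B$ and $D$. The plant is unchanged, and now $|g'(u)\delta u|\ge|\delta u|$. Take a design of level below $\gamma$, as in the definition of $\gamma_{\rm dir}$. The differential form does not depend on $x$, so we may evaluate the controller matrices at $x=0$.

Write $o=\delta x_{\rm k}$, so that $\xi=\mathrm{col}(\delta x,o)$, and recall that $\delta y=C_{\rm y}\delta x+D_{\rm yw}\delta w$.

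*Step 1: A quadratic form that does not depend on $u$.* For free variables $s\in\mathbb R^k$ and $\nu\in\mathbb R^{n_{\rm k}}$, define

$$
\begin{aligned}
Q(\xi,\delta w,s,\nu)={}&2\xi^\top M\,\mathrm{col}(A\delta x+B_{\rm w}\delta w+Bs,\ \nu)+|C\delta x+D_{\rm zw}\delta w+Ds|^2\\
&-\gamma^2|\delta w|^2+\varepsilon\big(|\xi|^2+|\delta w|^2+|s|^2+|\nu|^2\big).
\end{aligned}
$$

The given controller selects $s_u=g'(u)C_{\rm k}(u)o$ and $\nu_u=A_{\rm k}(u)o+B_{\rm k}(u)\delta y$. These are linear in $(\xi,\delta w)$, with coefficients bounded uniformly in $u$. Since $\alpha>0$ and the level is below $\gamma$, we can fix $\varepsilon>0$ so small that

$$
Q(\xi,\delta w,s_u,\nu_u)\le-\varepsilon\big(|\xi|^2+|\delta w|^2\big)\qquad\text{for all }u. \tag{12}
$$

Let $\mathcal Y$ be the range of $[C_{\rm y}\ D_{\rm yw}]$. For $\delta y\in\mathcal Y$, define successively

$$
\begin{aligned}
q_1(o,\delta y,s,\nu)&=\max_{\delta x,\delta w}\{Q:\ C_{\rm y}\delta x+D_{\rm yw}\delta w=\delta y\},\\
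q_2(o,\delta y,s)&=\min_\nu q_1(o,\delta y,s,\nu),\\
q_3(o,s)&=\max_{\delta y\in\mathcal Y}q_2(o,\delta y,s).
\end{aligned}
$$

Each optimization is strictly concave or strictly convex, as we now check. Consequently, its optimizer is linear and its value is a quadratic form.

- If $o=0$ and $\delta y=0$, then $s_u=0$ and $\nu_u=0$. Thus (12) gives strict concavity in the first problem.
- We have $q_1(0,0,s,\nu)\ge Q(0,0,s,\nu)\ge\varepsilon(|s|^2+|\nu|^2)$. This gives strict convexity in the second problem. Denote its minimizer by $\hat\nu(o,\delta y,s)$.
- Choosing $\nu=\nu_u$ and using (12) gives $q_2(o,\delta y,s_u)\le-\varepsilon|o|^2-c|\delta y|^2$ for some $c>0$. At $o=0$, this gives strict concavity in the third problem.

The same estimates give $q_3(0,s)\ge\varepsilon|s|^2$ and $q_3(o,s_u)\le-\varepsilon|o|^2$. The latter uses that $s_u$ does not depend on $\delta y$.

Choose $\varepsilon_1\in[0,\varepsilon)$ such that, for $q=q_3+\varepsilon_1|o|^2$, the symmetric matrix $H$ of $q(\cdot,0)$ is nonsingular. Then

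$$
q(0,s)\ge\varepsilon|s|^2,\qquad q\big(o,g'(u)C_{\rm k}(u)o\big)<0\quad\text{for }o\ne0. \tag{13}
$$

By construction, for all $\delta x,\delta w,o,s$,

$$
Q\big(\xi,\delta w,s,\hat\nu(o,\delta y,s)\big)\le q(o,s). \tag{14}
$$

*Step 2: A field of forms with constant signature.* Completing the square in $o$ gives

$$
q(o,s)=(o-Ts)^\top H(o-Ts)-s^\top Js,
$$

with constant matrices $T$ and $J=J^\top$. Let $p$ be the number of positive eigenvalues of $H$. Write the positive part of $H$ as $L^\top L$, where $L$ has $p$ rows. Define

$$
\varphi(u)=LTg(u)\in\mathbb R^p,\qquad G(u)=g'(u)^\top Jg'(u).
$$

Since $H\preceq L^\top L$,

$$
q\big(o,g'(u)\delta u\big)\le|Lo-\varphi'(u)\delta u|^2-\delta u^\top G(u)\delta u. \tag{15}
$$

Regard the left side as a form in $(o,\delta u)$. By (13), it is positive definite on the $m$-dimensional subspace $o=0$ and negative definite on the $n_{\rm k}$-dimensional subspace $\delta u=C_{\rm k}(u)o$. It therefore has exactly $m$ positive and $n_{\rm k}$ negative eigenvalues. It is also congruent to $\mathrm{diag}(H,-G(u))$. By Sylvester's law of inertia, $p\le m$, and $G(u)$ has exactly $p$ positive and $m-p$ negative eigenvalues for every $u$.

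Setting $o=0$ in (15) and using (13) also gives

$$
|\varphi'(u)\delta u|^2\ge\varepsilon|\delta u|^2+\delta u^\top G(u)\delta u. \tag{16}
$$

*Step 3: The input coordinates.* Write $x_{\rm F}=\mathrm{col}(a,b)\in\mathbb R^p\times\mathbb R^{m-p}$. We construct a diffeomorphism $\kappa$ with $\kappa(0)=0$ and

$$
\varphi(\kappa(a,b))=a,\qquad (\partial_a\kappa)^\top G(\kappa)\,\partial_a\kappa\succeq0. \tag{17}
$$

If $p=0$, take the identity.

If $p=m$, then $G\succ0$, and (16) gives $\|\varphi'(u)^{-1}\|\le\varepsilon^{-1/2}$. Hadamard's theorem [13] states that a continuously differentiable self-map of $\mathbb R^m$ with uniformly bounded inverse Jacobian is a global diffeomorphism. Take $\kappa=\varphi^{-1}$.

Since $m\le2$, only $p=1$, $m=2$ remains. The positive eigenvalue of $G(u)$ is simple, so its eigenline depends smoothly on $u$. By (16), this line contains a unique vector $Y(u)$ with $\varphi'(u)Y(u)=1$, and $|Y(u)|\le\varepsilon^{-1/2}$. Hence $Y$ is a smooth vector field with a complete flow $\Phi_a$, and $\varphi(\Phi_a(u))=\varphi(u)+a$.

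The set $\Gamma=\varphi^{-1}(0)$ is a smooth one-dimensional manifold that contains the origin. The map $(a,u)\mapsto\Phi_a(u)$ is a diffeomorphism from $\mathbb R\times\Gamma$ onto $\mathbb R^2$, with inverse $u\mapsto(\varphi(u),\Phi_{-\varphi(u)}(u))$. Thus $\Gamma$ is connected and simply connected, so there is a diffeomorphism $\pi:\mathbb R\to\Gamma$ with $\pi(0)=0$. Take $\kappa(a,b)=\Phi_a(\pi(b))$. Then $\partial_a\kappa=Y(\kappa)$, and (17) holds.

*Step 4: The new controller.* Regard $x_{\rm F}$ as the input of the Hammerstein plant with nonlinearity $g\circ\kappa$. Let $\psi=(g\circ\kappa)'(x_{\rm F})$, which is the scheduling variable in the theorem because $u$ was appended to $g$. With $\bar L=\mathrm{col}(L,0)$, use the controller

$$
\delta x_{\rm F}=\bar Lo,\qquad \dot o=\hat\nu\big(o,\delta y,\psi\bar Lo\big).
$$

It produces $\delta u=\partial_a\kappa\,Lo$. By (17), $\varphi'\delta u=Lo$ and $\delta u^\top G\,\delta u\ge0$. Hence (15) gives $q(o,\psi\bar Lo)\le0$, and (14) gives (7). The output matrix $\bar L$ is constant, so Lemma 1 applies and yields the required design for (8).

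Finally, the controller obtained through (11) is affine in $\psi$, and so are the closed-loop matrices. The left side of (5) is therefore convex in $\psi$, and (5) extends to the convex hull. ∎

## Appendix C: Proof of Theorem 2

Since $\mathcal S(\hat P)\subseteq\mathcal S(P)$, it suffices to prove the claim for the coarse plant. We drop the hats and write

$$
F(x,u,w)=f_0(x)+B_{\rm w}w+B_{\rm u}u,\qquad Z(x,u,w)=h_0(x)+D_{\rm zw}w+D_{\rm zu}u.
$$

Partition $M$ according to $\xi$, and let $M_0=M_{11}-M_{12}M_{22}^{-1}M_{21}\succ0$. The projection in Definition 2 is

$$
\mathcal E=\{x:\ x^\top M_0x\le\gamma^2R^2/\alpha\}.
$$

*Step 1: An inequality for finite differences.* Let $x,\tilde x\in\mathcal E$, let $w,\tilde w$ be arbitrary, and denote differences by $\Delta$. At each point of the segment from $\tilde x$ to $x$, apply (5) with

$$
\delta x=\Delta x,\qquad \delta x_{\rm k}=-M_{22}^{-1}M_{21}\Delta x,\qquad \delta w=\Delta w .
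$$

Then $M\xi=\mathrm{col}(M_0\Delta x,0)$, so the state equation of the controller drops out. Let $\bar v$ be the average of $\delta u$ along the segment. Integration and Jensen's inequality give

$$
\Psi(\bar v)\le\gamma^2|\Delta w|^2-\alpha\,\Delta x^\top M_0\Delta x, \tag{18}
$$

where

$$
\Psi(v)=2\Delta x^\top M_0(\Delta f_0+B_{\rm w}\Delta w+B_{\rm u}v)+|\Delta h_0+D_{\rm zw}\Delta w+D_{\rm zu}v|^2 .
$$

Call a triple $(x,u,w)$ *balanced* if $x\in\mathcal E$ and

$$
B_{\rm u}^\top M_0x+D_{\rm zu}^\top Z(x,u,w)=0. \tag{19}
$$

For two balanced triples, subtracting their equations (19) gives $\nabla\Psi(\Delta u)=0$. Since $\Psi$ is convex, $\Psi(\Delta u)\le\Psi(\bar v)$. By (18), any two balanced triples therefore satisfy

$$
2\Delta x^\top M_0\Delta F+\alpha\,\Delta x^\top M_0\Delta x+|\Delta Z|^2\le\gamma^2|\Delta w|^2. \tag{20}
$$

*Step 2: Existence of balanced equilibria.* Fix $w$ with $|w|\le R$. Let $\mathcal N=\ker D_{\rm zu}$, and let $\mathcal V$ be the $M_0$-orthogonal complement of $B_{\rm u}\mathcal N$. Let $\Pi$ be the $M_0$-orthogonal projection onto $\mathcal V$.

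For $x\in\mathcal V$, the vector $B_{\rm u}^\top M_0x$ lies in $\mathcal N^\perp$, which is the range of $D_{\rm zu}^\top D_{\rm zu}$. Hence, for $x\in\mathcal V\cap\mathcal E$, the input

$$
u_0(x)=-(D_{\rm zu}^\top D_{\rm zu})^\dagger\Big(B_{\rm u}^\top M_0x+D_{\rm zu}^\top\big(h_0(x)+D_{\rm zw}w\big)\Big)
$$

gives a balanced triple. So does $u_0(x)+v$ for every $v\in\mathcal N$.

The triple $(0,0,0)$ is balanced. Comparing with it in (20) shows that, for $x\in\mathcal V$ on the boundary of $\mathcal E$,

$$
2x^\top M_0\Pi F(x,u_0(x),w)=2x^\top M_0F(x,u_0(x),w)\le\gamma^2(|w|^2-R^2)\le0 .
$$

A standard consequence of Brouwer's theorem [13] is that a continuous vector field on a closed ball has a zero if its inner product with $x$ is nonpositive on the boundary. Apply this in $\mathcal V$ with the inner product given by $M_0$. The case $\mathcal V=\{0\}$ is trivial. We obtain $x\in\mathcal V\cap\mathcal E$ with

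$$
F(x,u_0(x),w)\in\ker\Pi=B_{\rm u}\mathcal N .
$$

Adding a suitable $v\in\mathcal N$ to the input gives a balanced triple with $F=0$.

*Step 3: The selection.* Choose one such triple for each $w$, and let $\sigma(w)$ be its output $Z$. For two of these triples, $\Delta F=0$. Thus (20) gives $|\sigma(w)-\sigma(\tilde w)|\le\gamma|w-\tilde w|$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

*The lower bound.* Suppose that a conversion of $P_N$ has a design of level $\gamma$ that covers amplitude $R\ge1$. Let $\sigma$ be the map from Theorem 2. Evaluate it at $n=0$ and $d=-\mathrm{col}(\cos\theta,\sin\theta)$. Since $z$ contains $x$ and $u$, this defines continuous, $2\pi$-periodic functions $x_2(\theta)$ and $\tau(\theta)$. The equilibrium equations give $v=-d$ and

$$
x_2(\theta)=\mathrm{col}\big(\cos N(\theta-\tau(\theta)),\ \sin N(\theta-\tau(\theta))\big).
$$

Over one period, the angle $N(\theta-\tau(\theta))$ increases by $2\pi N$. The curve $x_2$ therefore has length at least $2\pi N$. It is also the image of a unit circle under a $\gamma$-Lipschitz map, so its length is at most $2\pi\gamma$. Hence $\gamma\ge N$.

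*The upper bounds.* The derivative of $\chi_N$ vanishes for $r\le\frac12$. For $r\ge\frac12$,

$$
|\delta\chi_N|^2=\rho'(r)^2\delta r^2+N^2\rho(r)^2(\delta\theta-\delta\tau)^2, \tag{21}
$$

where $|\delta v|^2=\delta r^2+r^2\delta\theta^2$. Define the Lipschitz row vector

$$
\ell(v)=\frac{[\,-v_2\quad v_1\,]}{\max\{|v|^2,1/4\}} . \tag{22}
$$

Then $|\ell(v)|\le2$ everywhere, and $\ell(v)\delta v=\delta\theta$ for $r\ge\frac12$.

Use $\delta\dot x_{\rm k}=-2\delta x_{\rm k}+\delta y$ and $\delta v=-\delta x_{\rm k}$, together with either

$$
\text{(a)}\ \ \delta\tau=\ell(v)\delta v\qquad\text{or}\qquad\text{(b)}\ \ \delta\tau=0 .
$$

In both cases, $|\delta\tau|\le2|\delta x_{\rm k}|$. By (21), $|\delta\chi_N|\le\Lambda|\delta x_{\rm k}|$, with $\Lambda=3$ in case (a) and $\Lambda=3N$ in case (b). For $e=\delta x_1-\delta x_{\rm k}$, the closed loop is

$$
\dot e=-e+\delta d-\delta n,\qquad \delta\dot x_{\rm k}=-\delta x_{\rm k}+e+\delta n,\qquad \delta\dot x_2=-\delta x_2+\delta\chi_N .
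$$

Any equation $\dot s=-s+b$ implies $\frac{d}{dt}|s|^2\le-|s|^2+|b|^2$. Consequently,

$$
\begin{aligned}
\tfrac{d}{dt}|e|^2&\le-|e|^2+2|\delta w|^2,\\
\tfrac{d}{dt}|\delta x_{\rm k}|^2&\le-|\delta x_{\rm k}|^2+2|e|^2+2|\delta w|^2,\\
\tfrac{d}{dt}|\delta x_2|^2&\le-|\delta x_2|^2+\Lambda^2|\delta x_{\rm k}|^2 .
\end{aligned}
$$

Moreover, $|\delta z|^2\le2|e|^2+7|\delta x_{\rm k}|^2+|\delta x_2|^2$. Take the constant storage function

$$
V=(4\Lambda^2+19)|e|^2+(2\Lambda^2+8)|\delta x_{\rm k}|^2+2|\delta x_2|^2 .
$$

Adding the inequalities with these weights gives

$$
\dot V+|\delta z|^2\le-|e|^2-|\delta x_{\rm k}|^2-|\delta x_2|^2+(12\Lambda^2+54)|\delta w|^2 .
$$

In case (a), the last coefficient is $162<13^2$, so $\gamma_{\rm dir}(P_N)\le13$. In case (b), it is at most $162N^2<(13N)^2$, so (7) holds with $\gamma=13N$. In that case $C_{\rm k}$ is constant, and Lemma 1 gives $\gamma_{\rm conv}(P_N,R)\le13N$. This proves Theorem 3.

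*The corollary.* Let $c_j=\mathrm{col}(4j,0)$, and replace $\chi_N$ in (10) by

$$
\sum_{j\ge0}\chi_{N_j}(v-c_j,\tau).
$$

The sum is locally finite, and its terms have disjoint supports. Choose a continuous $\eta:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac32]$ and 0 on $[2,\infty)$. In controller (a), replace $\ell(v)$ by

$$
\sum_{j\ge0}\eta(|v-c_j|)\,\ell(v-c_j).
$$

At most one term is nonzero at each $v$. The estimates for case (a) are therefore unchanged, and $\gamma_{\rm dir}(P)\le13$.

Finally, the circle $d=-c_j-\mathrm{col}(\cos\theta,\sin\theta)$, $n=0$, lies in $\{|w|\le4j+1\}$. The winding argument on this circle gives $\gamma_{\rm conv}(P,4j+1)\ge N_j$. A global design covers every amplitude, so its level would be at least $\sup_jN_j$. ∎

## References

[1] P. J. W. Koelewijn, R. Tóth, H. Nijmeijer, and S. Weiland, "Nonlinear tracking and rejection using linear parameter-varying control," arXiv:2104.09938.

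[2] G. Scorletti, V. Fromion, and S. de Hillerin, "Toward nonlinear tracking and rejection using LPV control," in *Proc. 1st IFAC Workshop on Linear Parameter Varying Systems*, 2015.

[3] I. R. Manchester and J.-J. E. Slotine, "Robust control contraction metrics: A convex approach to nonlinear state-feedback $H^\infty$ control," *IEEE Control Systems Letters*, vol. 2, 2018.

[4] R. Wang, R. Tóth, and I. R. Manchester, "A comparison of LPV gain scheduling and control contraction metrics for nonlinear control," arXiv:1905.01811.

[5] P. Apkarian, P. Gahinet, and G. Becker, "Self-scheduled $H_\infty$ control of linear parameter-varying systems: A design example," *Automatica*, vol. 31, 1995.

[6] P. J. W. Koelewijn, S. Weiland, and R. Tóth, "Equilibrium-independent control of continuous-time nonlinear systems via the LPV framework," arXiv:2308.08335.

[7] A. Pandey, M. A. Sehr, and M. C. de Oliveira, "Pre-filtering in gain-scheduled and robust control," in *Proc. American Control Conference*, 2016.

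[8] M. A. Sehr and M. C. de Oliveira, "Pre-filtering and post-filtering in gain-scheduled output-feedback $H_\infty$ control," *International Journal of Robust and Nonlinear Control*, vol. 27, 2017.

[9] T. A. Johansen and T. I. Fossen, "Control allocation: A survey," *Automatica*, vol. 49, 2013.

[10] M. Giaccagli, V. Andrieu, S. Tarbouriech, and D. Astolfi, "LMI conditions for contraction, integral action, and output feedback stabilization for a class of nonlinear systems," *Automatica*, vol. 154, 2023.

[11] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 13, 1983.

[12] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Transactions on Automatic Control*, vol. 33, 1988.

[13] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970, Chapters 5 and 6.
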